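# Nonlinear Acceleration of Nonexpansive Iterations with Few Slow Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly extrapolation can find an approximate fixed point of a nonexpansive map $g$ on $\mathbb R^d$ with few slow modes. By this we mean that, at almost every point, the symmetric part of the Jacobian has fewer than $r$ eigenvalues above $1-\gamma$. The Jacobian may be non-symmetric and discontinuous, and the slow directions may change from point to point. Starting within a known distance $R$ of a fixed point, we reach residual $\varepsilon$ with $O(r^2\gamma^{-1}\log^{10}(2R/\varepsilon))$ evaluations of $g$, in every dimension. Conversely, for $\gamma\le1/2$ and in high dimension, every method needs $\min\{r^2/\gamma,R/\varepsilon\}$ evaluations up to logarithmic factors, even with randomization. Affine maps need only $O(r\gamma^{-1}\log(2R/\varepsilon))$ evaluations, so the quadratic dependence on $r$ is due to nonlinearity. The bounds extend to any decay profile of the slow modes. They count evaluations of $g$, not arithmetic operations.

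## 1. Introduction

Anderson acceleration (Anderson, 1965) and its regularized version RNA (Scieur et al., 2016) speed up a fixed-point iteration by averaging its iterates with data-dependent weights. On affine maps, Anderson acceleration is essentially GMRES (Walker and Ni, 2011). A key strength of GMRES is that a few slow modes delay it only briefly, even when they bring the plain iteration almost to a halt (Campbell et al., 1996; Moret, 1997).

Bollapragada, Scieur and d'Aspremont (2018) extended the analysis of RNA to non-symmetric iterations, such as momentum and primal-dual methods. They bound its rate by a Chebyshev problem on the numerical range of the Jacobian, using Crouzeix's inequality, whose conjectured constant has since been established (Lorist and Schwenninger, 2026). This analysis has two limits. It needs the numerical range to stay away from the point $1$, which a single slow mode prevents. It also treats nonlinearity as a perturbation, so it is informative only near the solution. Globally, the best possible guarantee for general nonexpansive maps is $\Theta(R/\varepsilon)$ evaluations (Lieder, 2021; Park and Ryu, 2022).

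We ask whether the insensitivity to a few slow modes survives on nonlinear maps, globally and in high dimension. It does, at a price that we determine up to logarithmic factors. Suppose $g$ is nonexpansive and the symmetric part of its Jacobian has fewer than $r$ eigenvalues above $1-\gamma$ almost everywhere.

First, we construct an extrapolation scheme which needs $O(r^2\gamma^{-1}\log^{10}(2R/\varepsilon))$ evaluations. For fixed $r$ and $\gamma$, this improves exponentially on $R/\varepsilon$. No common slow subspace and no regularity of the Jacobian is assumed. The proof shows that approximate fixed points lie close to a subspace of small dimension, and that this subspace can be learned by amplifying residuals.

Second, we show that $r^2/\gamma$ is the right order, up to logarithms, when $\gamma\le1/2$, the dimension is large and $R/\varepsilon\ge r^2/\gamma$. The lower bound holds for all methods and for $C^1$ contractions. In particular, no variant of Anderson acceleration can keep its affine cost, which is of order $r/\gamma$, on this class.

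Several earlier results exploit low-dimensional structure. The recursive projection method of Shroff and Keller (1993) treats a slow subspace separately, with a local analysis. Sikorski et al. (1993) compute fixed points with the ellipsoid method, at a cost polynomial in the ambient dimension. Gladin (2026) gives a cutting-plane method whose cost depends on the number of directions it discovers. In minimization, Liu et al. (2023) exploit a small number of *large* Hessian eigenvalues, for quadratics or under a Lipschitz Hessian, and Kelner et al. (2021) treat functions that split along fixed orthogonal subspaces. Global convergence of Anderson acceleration, plain or safeguarded, is studied by Quartz et al. (2026) and Bian and Li (2026). We know of no earlier global, dimension-free complexity bound in terms of a pointwise count of slow modes.

Our results concern oracle complexity. The scheme is not RNA: its weights come from centroids and convex programs, and we have not optimized constants or logarithms.

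### Organization of the paper

Section 2 describes the setting, treats affine maps and states the main theorems. Section 3 shows that approximate fixed points are nearly flat. Section 4 builds the acceleration scheme and proves the upper bound. Section 5 proves the lower bound. Section 6 applies the upper bound to gradient descent and to the Chambolle–Pock algorithm.

## 2. Nonlinear Acceleration

### 2.1. General setting

Let $g:\mathbb R^d\to\mathbb R^d$ be nonexpansive for the Euclidean norm, with a fixed point $x^*$. We place the starting point at the origin and assume a known bound $\|x^*\|\le R$. A method chooses points one after another and observes $g$ at these points. Given $0<\varepsilon\le R$, it must output $x$ with $\|g(x)-x\|\le\varepsilon$.

The Jacobian $Dg$ exists almost everywhere. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros.

**Definition 2.1.** Let $r\ge1$ and $0\le\gamma\le1$. The map $g$ satisfies $\mathcal S(r,\gamma)$ if, for almost every $x$, there is a subspace of codimension less than $r$ on which
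$$\langle v,Dg(x)v\rangle\le(1-\gamma)\|v\|^2 .$$

The subspace may depend on $x$. Condition $\mathcal S(1,\gamma)$ says that the numerical range of $Dg(x)$ lies in the half-plane $\{\mathrm{Re}\,z\le1-\gamma\}$. For $r>1$, the numerical range may contain $1$. The bound $\sigma_r(Dg(x))\le1-\gamma$ implies $\mathcal S(r,\gamma)$.

We use three facts. Write $\bar g=(I+g)/2$. On the subspace of Definition 2.1, we have $\|D\bar g(x)v\|^2\le(1-\gamma/2)\|v\|^2$, hence
$$\|D\bar g(x)v\|\le(1-\gamma/4)\|v\|. \tag{1}$$
Next, $\|\bar g(x)-x^*\|^2\le\|x-x^*\|^2-\frac14\|g(x)-x\|^2$. So any $z$ with $\|z-x^*\|\le\|\bar g(x)-x^*\|$ satisfies
$$\|g(x)-x\|^2\le4\big(\|x-x^*\|^2-\|z-x^*\|^2\big)\le8\,\|x-x^*\|\,\|x-z\|. \tag{2}$$
Finally, for square matrices, the inequality of Horn (1950) gives
$$\sigma_j(J_1\cdots J_p)^j\le\prod_{k=1}^p\prod_{i=1}^j\sigma_i(J_k). \tag{3}$$

### 2.2. Linear algorithms

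The affine case serves as a benchmark. It follows from a bound of Moret (1997): after $n$ steps on an invertible system $(I-B)x=b$, GMRES has reduced the residual by a factor at most $\prod_{i\le n}\sigma_i(B)\,\sigma_i((I-B)^{-1})$.

**Proposition 2.2.** If $g$ is affine, nonexpansive and satisfies $\mathcal S(r,\gamma)$ with $\gamma>0$, then $O(r\gamma^{-1}\log(2R/\varepsilon))$ evaluations suffice.

**Proof.** Scale so that $R=1$. Let $\mu=\varepsilon^2/64$ and $p=\lceil9/\gamma\rceil$, and let $B$ be the linear part of $(1-\mu)\bar g^p$. By (1) and (3), $\sigma_{2r}(B)\le(1-\gamma/4)^{p/2}\le1/3$.

Since $\sigma_i((I-B)^{-1})\le1/(1-\sigma_i(B))$, the factors in Moret's bound are at most $1/\mu$ for $i<2r$ and at most $1/2$ afterwards. So $O(r\log(1/\mu))$ GMRES steps, of $p$ evaluations each, give $x$ with $\|x-(1-\mu)\bar g^p(x)\|\le\mu$.

Then $\|x-x^*\|\le2\mu+(1-\mu)\|x-x^*\|$, so $\|x-x^*\|\le2$ and $\|x-\bar g^p(x)\|\le4\mu$. Apply (2) with $z=\bar g^p(x)$. ∎

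### 2.3. Main results

We state the results for a whole profile $0\le\gamma_1\le\gamma_2\le\cdots\le1$. Define
$$N^*=\min\Big\{\frac R\varepsilon,\ \inf_{j\ge1}\frac{j^2}{\gamma_j}\Big\}.$$
The single condition $\mathcal S(r,\gamma)$ corresponds to $\gamma_j=0$ for $j<r$ and $\gamma_j=\gamma$ for $j\ge r$. In that case $N^*=\min\{R/\varepsilon,r^2/\gamma\}$.

**Theorem 2.3.** Let $g$ be nonexpansive on $\mathbb R^d$, with a fixed point of norm at most $R$.

1. If $g$ satisfies $\mathcal S(r,\gamma)$ with $\gamma>0$, a deterministic method given $r,\gamma,R,\varepsilon$ reaches residual $\varepsilon$ with
$$O\Big(\frac{r^2}{\gamma}\log^{10}\frac{2R}\varepsilon\Big)$$
evaluations.
2. If $g$ satisfies $\mathcal S(j,\gamma_j)$ for all $j$, a deterministic method given only $R,\varepsilon$ does so with $O(N^*\log^{11}(2R/\varepsilon))$ evaluations.

The implied constants are absolute.

**Theorem 2.4.** There are absolute constants $c_0,N_0>0$ with the following property. Suppose that $\gamma_j\le1/2$ for all $j$, that $N^*\ge N_0$ and that $d\ge(N^*)^9$. Consider any method, possibly randomized, using at most $c_0N^*/\log^4N^*$ evaluations. Then there is a $C^1$ contraction $g$ of $\mathbb R^d$, with a fixed point of norm at most $R$ and
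$$\sigma_j(Dg(x))\le1-\gamma_j\qquad\text{for all }j\text{ and }x,$$
on which the output has residual larger than $\varepsilon$ with probability at least $2/3$.

Under the assumptions of Theorem 2.4, the complexity is therefore $N^*$ up to a power of $\log(2R/\varepsilon)$. For example, take $\gamma=1/2$ and $R/\varepsilon=2r^2$. Affine maps then cost $O(r\log r)$ evaluations, while nonlinear maps cost $\Omega(r^2/\log^4r)$.

## 3. Geometry of Approximate Fixed Points

In Sections 3 and 4, we scale so that $R=1$, and $g$ satisfies $\mathcal S(r,\gamma)$ with $\gamma>0$.

### 3.1. Regularized residual

Let $\Pi$ be the projection onto the unit ball, and set
$$L=\lceil\log_2(48/\varepsilon^2)\rceil\ge6,\qquad\mu=2^{-L},\qquad F(x)=x-(1-\mu)\Pi(\bar g(x)).$$
One evaluation of $F$ costs one evaluation of $g$. Since $I-F$ is a $(1-\mu)$-contraction with values in the unit ball,
$$\|F(x)-x\|\le1,\qquad\langle F(x)-F(y),x-y\rangle\ge\max\Big\{\mu\|x-y\|^2,\ \tfrac12\|F(x)-F(y)\|^2\Big\}. \tag{4}$$
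By (1), at almost every point the symmetric part of $DF$ has all its eigenvalues at least $\mu$, and fewer than $r$ of them are below $\gamma/4$.

It suffices to find $x$ with $\|x\|\le2$ and $\|F(x)\|\le\mu$. Indeed, we then have $\|x-\Pi\bar g(x)\|\le2\mu$, and (2) gives $\|g(x)-x\|^2\le48\mu\le\varepsilon^2$.

There is no objective function in this problem. In its place we use the gap function
$$\varphi(x)=\max_{\|y\|\le2}\langle F(y),x-y\rangle,$$
which is convex. The algorithm never evaluates it.

### 3.2. Sublevel sets are nearly flat

The next result turns the pointwise assumption into a global one: a sublevel set of $\varphi$ cannot be long in many independent directions.

**Proposition 3.1.** Let $n=rL$ and $H>0$. Let $z_0,\dots,z_n$ have norm at most $2$, with each $z_i$, $i\ge1$, at distance at least $H$ from $\mathrm{span}(z_0,\dots,z_{i-1})$. Then
$$\max_i\varphi(z_i)\ge\frac{\gamma H^2}{512\,n}.$$

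**Proof.** Let $Z$ be the matrix with columns $u_i=z_i-z_0$, $1\le i\le n$. By Gram–Schmidt, $\det(Z^TZ)\ge H^{2n}$.

Let $S$ be the symmetric part of $DF$ at a point where the eigenvalue bounds above hold. The product of its $n$ smallest eigenvalues is at least $\mu^r(\gamma/4)^n=(\gamma/8)^n$. By Hadamard's inequality and Cauchy interlacing,
$$\prod_i\langle Su_i,u_i\rangle\ge\det(Z^TSZ)\ge(\gamma H^2/8)^n .$$
The inequality of arithmetic and geometric means gives, for all $t_1,\dots,t_n\ge0$,
$$\sum_it_i\langle DF\,u_i,u_i\rangle\ge\frac{n\gamma H^2}8\Big(\prod_it_i\Big)^{1/n}. \tag{5}$$
This inequality is linear in $DF$. It therefore holds at every point for any mollification $\tilde F$ of $F$.

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-1,1]$, and define
$$c=z_0+\frac1{2n}\sum_iu_i,\qquad X=c+\frac1{4n}\sum_i\xi_iu_i,\qquad t_i=\frac{1-\xi_i^2}2 .$$
Integration by parts gives $\mathbb E[\xi_if(\xi_i)]=\mathbb E[t_if'(\xi_i)]$ for smooth $f$. Jensen's inequality gives $\mathbb E(\prod_it_i)^{1/n}\ge\exp(\mathbb E\log t_1)=2/e^2\ge1/4$. Hence, by (5),
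$$\mathbb E\langle\tilde F(X),X-c\rangle=\frac1{16n^2}\,\mathbb E\sum_it_i\langle D\tilde F(X)u_i,u_i\rangle\ge\frac{\gamma H^2}{512\,n}.$$
Mollifications converge uniformly, so the same lower bound holds for $F$.

Both $X$ and $2X-c$ lie in the convex hull of the $z_i$. Thus $\langle F(X),X-c\rangle\le\varphi(2X-c)\le\max_i\varphi(z_i)$, which completes the proof. ∎

## 4. Subspace Nonlinear Acceleration

The scheme maintains a subspace $U$, and we write $Q$ for the orthogonal projector onto $U^\perp$. Each round produces a point whose gap is small compared with its squared distance to $U$, then adds this point to $U$. Proposition 3.1 limits the number of rounds.

We fix a parameter $0<\lambda\le1/(48L)$ and set $\delta=\lambda\mu^2/8$.

### 4.1. Regularized subproblems

We first solve equations that are regularized on $U^\perp$ only. The point of the next result is that $\dim U$ and $1/\lambda$ enter additively.

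**Proposition 4.1.** For $\|b\|\le1/2$, a deterministic procedure $\mathrm{Solve}(b)$ returns $y$ with
$$\|F(y)+\lambda Qy-b\|\le\delta,\qquad\|y\|\le2,$$
using $O\big((\lambda^{-1}\log(2/\lambda)+L\dim U)\log(1/\delta)\big)$ evaluations.

The proof uses Gaussian centroids, as in Gilad-Bachrach et al. (2004), a margin argument of PAC-Bayes type (Langford and Shawe-Taylor, 2002), and an accuracy certificate in the sense of Nemirovski et al. (2010). We also use Grünbaum's inequality for log-concave probability densities: any half-space containing the centroid has mass at least $1/e$ (Lovász and Vempala, 2007).

**Proof.** Let $G(x)=F(x)+\lambda Qx-b$, let $M=\mu I+\lambda Q$, and write $\|v\|_M^2=\langle Mv,v\rangle$. By (4), $G$ has a unique zero $y^*$, with $\|y^*\|\le3/2$, and
$$\langle G(x),x-y^*\rangle\ge\max\Big\{\|x-y^*\|_M^2,\ \tfrac13\|G(x)\|^2\Big\}. \tag{6}$$
Suppose we know that $y^*\in\mathcal E=\{z:\|z-c\|_M\le\rho\}$. Initially this holds with $c=0$ and $\rho=2$. We show how to halve $\rho$ with $n$ evaluations, for an integer $n$ fixed below.

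Put $\eta=\rho/4$ and $\sigma^2=\eta^2/(2\log(2n))$. Let $\pi$ be the Gaussian measure with mean $c$ and covariance $\sigma^2(\mu+\lambda)M^{-1}$. Start from $C_0=\mathbb R^d$. For $t=1,\dots,n$, let $x_t$ be the centroid of $\pi$ restricted to $C_{t-1}$, and set
$$G_t=G(x_t),\qquad C_t=C_{t-1}\cap\{z:\langle G_t,x_t-z\rangle\ge0\}.$$
If some $G_t$ vanishes, we return $x_t$. Otherwise, Grünbaum's inequality gives $\pi(C_n)\le(1-1/e)^n$.

Suppose some $z\in\mathcal E$ satisfies $\langle G_t,x_t-z\rangle\ge\eta\|G_t\|$ for every $t$. Let $\nu=\mathcal N(z,\sigma^2I)$. A union bound gives $\nu(C_n)\ge1-ne^{-\eta^2/(2\sigma^2)}=1/2$. The formula for the relative entropy of two Gaussians gives
$$\mathrm{KL}(\nu\,\|\,\pi)\le\frac{\rho^2}{2\sigma^2\lambda}+\frac{\dim U}2\log\Big(1+\frac\lambda\mu\Big)\le\frac{16\log(2n)}\lambda+L\dim U .$$
On the other hand, the data processing inequality gives
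$$\mathrm{KL}(\nu\,\|\,\pi)\ge\nu(C_n)\log\frac1{\pi(C_n)}-\log2\ge\frac n5-1 .$$
These bounds are incompatible when $n$ is a large enough constant multiple of $\lambda^{-1}\log(2/\lambda)+L\dim U$. We fix such an $n$, so that no such $z$ exists.

By the minimax theorem, there are weights $\omega_t\ge0$, summing to one, with
$$\max_{z\in\mathcal E}\ \sum_t\omega_t\big(\langle G_t,x_t-z\rangle-\eta\|G_t\|\big)\le0 .$$
They are found by solving a convex program, with no further evaluation. Take $z=y^*$ and average the two bounds in (6). This yields
$$\tfrac12\sum_t\omega_t\|x_t-y^*\|_M^2\le\max_{s\ge0}\big(\eta s-s^2/6\big)=\tfrac32\eta^2 .$$
So the new center $\sum_t\omega_tx_t$ is within $\sqrt3\,\eta\le\rho/2$ of $y^*$ in the $M$-norm.

Since $\|G(c)\|\le3\|c-y^*\|\le3\rho/\sqrt\mu$, after $O(\log(1/\delta))$ halvings the center $y$ satisfies $\|G(y)\|\le\delta$. Finally, (4) gives $\|y\|\le\|y+\lambda Qy\|\le1+\|b\|+\delta\le2$. ∎

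### 4.2. The acceleration scheme

A small residual can hide a very slow direction along which the solution is far away. To expose it, we amplify the residual and use it as the right-hand side of a subproblem. If the response is large, we restart from it. If all responses are small, a weighted average of them cancels the residual, and this certifies a small gap.

> **Algorithm 1.** Subspace Nonlinear Acceleration
>
> **Data:** The map $F$. **Parameter:** $\lambda$.
>
> Start with $U=\{0\}$ and repeat the following round.
>
> **1.** Compute $x=\mathrm{Solve}(0)$. If $\|Qx\|\le\mu$, return $x$. Otherwise set $w=-\lambda Qx$ and $a=1$.
>
> **2.** Set $h=\|Qx\|$, $\beta=2(a+2)\lambda h$, $y_0=x$, $\theta_0=1$ and $s_0=w_0=w$.
>
> **3.** For $k=1,2,\dots$, as long as $\|s_{k-1}\|>\delta$, compute
> $$\theta_k=\|s_{k-1}\|/\beta,\qquad b_k=-s_{k-1}/\theta_k,\qquad y_k=\mathrm{Solve}(b_k),$$
> $$w_k=b_k-\lambda Qy_k,\qquad s_k=s_{k-1}+\theta_kw_k .$$
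> If $\|Qy_k\|\ge2h$, replace $(x,w,a)$ by $(y_k,w_k,a+3)$ and restart from step 2.
>
> **4.** Form $y^{\rm extr}=\sum_k\theta_ky_k/\sum_k\theta_k$ over the indices $k\ge0$ of the last pass, and add $y^{\rm extr}$ to $U$.

When the algorithm returns $x$, we have $\|x\|\le2$ and $\|F(x)\|\le\lambda\mu+\delta\le\mu$. The output is therefore correct for any admissible $\lambda$.

The scheme is a nonlinear averaging method. Each centroid in Proposition 4.1 lies in the span of $c$, $U$ and the previous vectors $G_t$. Every query is thus a linear combination of earlier queries and their images under $g$.

### 4.3. Convergence rate

We first analyze a single round. This step does not use $\mathcal S(r,\gamma)$.

**Proposition 4.2.** A round that does not return makes $O(L\log(1/\delta))$ calls to $\mathrm{Solve}$. It produces a point satisfying
$$\|y^{\rm extr}\|\le2,\qquad\|Qy^{\rm extr}\|\ge\frac\mu{6L},\qquad\varphi(y^{\rm extr})\le576\,L^3\lambda\,\|Qy^{\rm extr}\|^2 .$$

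**Proof.** We claim that, each time step 2 is entered,
$$\|x\|\le2,\qquad w\in U^\perp,\qquad\|F(x)-w\|\le\delta,\qquad\|w\|\le a\lambda\|Qx\|. \tag{7}$$
This holds after step 1. Suppose it holds after $t$ restarts. Then $a=3t+1$ and $2^t\mu<h\le2$, so $t\le L$. In particular $a+1\le4L$ and $\beta\le24L\lambda\le1/2$.

Each $b_k$ lies in $U^\perp$ and has norm $\beta$, so Proposition 4.1 applies. It gives $\|y_k\|\le2$ and $\|F(y_k)-w_k\|\le\delta$, and we have $w_k\in U^\perp$. If $\|Qy_k\|\ge2h$, then $\|w_k\|\le\beta+\lambda\|Qy_k\|\le(a+3)\lambda\|Qy_k\|$. This proves (7).

For $k\ge1$ we have $s_k=-\theta_k\lambda Qy_k$. If no restart occurs at index $k$, then
$$\|s_k\|\le\frac{2\lambda h}\beta\|s_{k-1}\|=\frac{\|s_{k-1}\|}{a+2}.$$
Since $\|s_0\|\le1$, each pass makes $O(\log(1/\delta))$ calls. There are at most $L+1$ passes.

Consider now the last pass, and let $\Theta=\sum_{k\ge0}\theta_k$. Summing the geometric series gives
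$$\sum_{k\ge1}\theta_k\le\frac{a\lambda h}\beta\cdot\frac{a+2}{a+1}=\frac a{2(a+1)} .$$
Hence $1\le\Theta\le3/2$. As $\|Qy_k\|<2h$ for $k\ge1$, the average cannot cancel $Qx$:
$$\|Qy^{\rm extr}\|\ge\frac1\Theta\Big(h-2h\sum_{k\ge1}\theta_k\Big)\ge\frac{2h}{3(a+1)}\ge\frac\mu{6L}. \tag{8}$$

It remains to bound the gap. We have $\langle w_0,y_0\rangle\le a\lambda h^2$, and $\langle w_k,y_k\rangle\le\langle b_k,Qy_k\rangle\le2\beta h$ for $k\ge1$. The vector $\sum_k\theta_kw_k$ is the final $s_k$, of norm at most $\delta$. For $\|y\|\le2$, monotonicity of $F$ gives
$$\begin{aligned}
\Theta\langle F(y),y^{\rm extr}-y\rangle&\le\sum_k\theta_k\langle F(y_k),y_k-y\rangle\\
&\le\sum_k\theta_k\langle w_k,y_k\rangle+2\delta+4\delta\Theta\\
&\le a\lambda h^2+\beta h+8\delta .
\end{aligned}$$
Since $8\delta\le\lambda h^2$, the last line is at most $(3a+5)\lambda h^2\le4(a+1)\lambda h^2$. With (8), we obtain $\varphi(y^{\rm extr})\le9(a+1)^3\lambda\|Qy^{\rm extr}\|^2$, and $a+1\le4L$ concludes. ∎

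We can now count the rounds.

**Proof of Theorem 2.3.** Halpern's iteration reaches residual $\varepsilon$ within $\lceil2/\varepsilon\rceil$ evaluations (Lieder, 2021). For part 1, we may therefore assume $r^2/\gamma\le1/\varepsilon$. Choose a power of two $\lambda$ with
$$2^{-22}\frac\gamma{rL^4}<\lambda\le2^{-21}\frac\gamma{rL^4}.$$
Then $\lambda\ge2^{-9L}$ and $\log(1/\delta)=O(L)$.

Group the rounds that do not return according to the dyadic interval $(H,2H]$ containing $\|Qy^{\rm extr}\|$. By Proposition 4.2, there are $O(L)$ groups. Within a group, each point is at distance more than $H$ from the span of the earlier ones, and its gap is at most
$$2304\,L^3\lambda H^2<\frac{\gamma H^2}{512\,rL}.$$
By Proposition 3.1, a group contains at most $rL$ points. So there are $O(rL^2)$ rounds, and $\dim U=O(rL^2)$ throughout.

Each round makes $O(L^2)$ calls to $\mathrm{Solve}$. By Proposition 4.1, each call uses $O(rL^6/\gamma)$ evaluations. The total is $O(r^2L^{10}/\gamma)$, which proves part 1.

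For part 2, interleave Halpern's iteration with copies of Algorithm 1, one for each power of two $\lambda\in[2^{-9L},1/(48L)]$. Stop as soon as one of them finishes. Every output is correct and there are $O(L)$ copies, so part 1, applied to the best index $j$, gives the bound. ∎

## 5. Lower Bounds

We now prove Theorem 2.4. We use a chain in which each evaluation reveals a bounded number of coordinates, as in Carmon et al. (2020). The linear part of the chain has many slow modes. A nonlinear term damps most of them at any given point, without revealing new coordinates.

Let $N=2^m$ with $m\ge12$. Write $V_k=\mathrm{span}(e_1,\dots,e_k)\subset\mathbb R^N$, and let $P_k$ be the projector onto $V_k$. A dyadic interval $I\subset\{1,\dots,N\}$ of length $\ell_I\ge2$, with halves $I^-$ and $I^+$, defines the Haar vector
$$\psi_I=(\mathbf 1_{I^-}-\mathbf 1_{I^+})/\sqrt{\ell_I}.$$
These vectors and $\mathbf 1/\sqrt N$ form an orthonormal basis. We write $v_I=\langle\psi_I,v\rangle$.

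### 5.1. The linear chain

For $i<j$, let $w_{ij}=1/(m\ell^2)$, where $\ell$ is the length of the smallest dyadic interval containing $i$ and $j$. Let $a_k=1+\sum_{i<k\le j}w_{ij}$. With the convention $v_0=0$, define
$$(Av)_k=a_k(v_k-v_{k-1})+\sum_{j>k}w_{kj}(v_k-v_j).$$
Then $A\mathbf 1=e_1$ and $AV_k\subset V_{k+1}$.

**Lemma 5.1.** The quadratic form $E(v)=2\langle Av,v\rangle$ satisfies
$$\|Av\|^2\le2E(v),\qquad\sum_I\frac{v_I^2}{m\ell_I}\le E(v),\qquad\|v\|^2\le3Nm^2E(v).$$

**Proof.** We have $a_1=1$ and $a_{k+1}-a_k=\sum_{j>k}w_{kj}-\sum_{i<k}w_{ik}$. Expanding with $2v_k(v_k-v_j)=(v_k-v_j)^2+v_k^2-v_j^2$ therefore gives
$$E(v)=v_N^2+\sum_ka_k(v_k-v_{k-1})^2+\sum_{i<j}w_{ij}(v_i-v_j)^2 .$$
Each of the $m$ scales contributes at most $1/(4m)$ to $a_k$, so $a_k\le5/4$. Also $\sum_{j>k}w_{kj}\le1/2$. The first bound follows by Cauchy–Schwarz in each row.

By convexity, $\sum_{i\in I^-,\,j\in I^+}(v_i-v_j)^2\ge\ell_Iv_I^2$. Hence $E(v)\ge v_1^2+\sum_Iv_I^2/(m\ell_I)$, which contains the second bound.

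The mean of the entries of $v$ is $\bar v=v_1-\sum_{I\ni1}v_I/\sqrt{\ell_I}$. By Cauchy–Schwarz, $\bar v^2\le(1+m^2)E(v)$. The third bound follows from $\|v\|^2=N\bar v^2+\sum_Iv_I^2$. ∎

### 5.2. Nonlinear damping

The next construction damps each entry of a vector with a strength determined by the *later* entries. Let $K\ge4$, and let $[y]_c$ denote the projection of $y$ onto $[-c,c]$. For $\theta>0$, set
$$p(y,\theta)=\int_1^{K/2}[y]_{t\theta}\,\frac{dt}{t^2},\qquad q(y,\theta)=\int_1^{K/2}(|y|-t\theta)_+\,\frac{dt}t .$$
Given $y\in\mathbb R^n$, define $\Psi(y)\in\mathbb R^n$ by the backward recursion
$$\theta_n=N^{-4},\qquad\theta_{j-1}=\theta_j+\frac{q(y_j,\theta_j)}K,\qquad\Psi_j(y)=p(y_j,\theta_j).$$
The map $\Psi$ is $C^1$, and $\Psi(0)=0$. Let $s_j\in[1,K/2]$ be the projection of $|y_j|/\theta_j$ onto that interval.

**Lemma 5.2.** The following hold.

1. For all $y$ and $u$,
$$\langle D\Psi(y)u,u\rangle\ge\frac12\sum_j\frac{u_j^2}{s_j}+\frac14\|D\Psi(y)u\|^2-\frac{1+\log^2K}K\|u\|^2 .$$
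2. If $\|y\|_1\le N$ and $0<t\le1/8$, at most $16mKt$ indices satisfy $1/s_j\le t$.
3. If $y_i=0$ for all $i>j$, then $|\Psi_j(y)|\le N^{-4}\log K$.

**Proof.** At $(y_j,\theta_j)$, the partial derivatives are
$$\alpha_j=\partial_yp=\frac1{s_j}-\frac2K,\qquad\beta_j=\partial_\theta p=\partial_yq=\mathrm{sign}(y_j)\log s_j,\qquad\kappa_j=-\partial_\theta q=s_j-1 .$$
They satisfy $0\le\alpha_j\le1$ and $\beta_j^2\le\kappa_j\le K/2$.

Let $\eta_j$ be the derivative of $\theta_j$ in the direction $u$. Then $\eta_n=0$, and
$$K(\eta_{j-1}-\eta_j)=\beta_ju_j-\kappa_j\eta_j,\qquad(D\Psi u)_j=\alpha_ju_j+\beta_j\eta_j .$$
Using $2\sum_j\eta_j(\eta_{j-1}-\eta_j)=\eta_0^2-\sum_j(\eta_{j-1}-\eta_j)^2$, we get
$$\begin{aligned}
\langle D\Psi u,u\rangle&=\sum_j\big(\alpha_ju_j^2+\kappa_j\eta_j^2\big)+K\sum_j\eta_j(\eta_{j-1}-\eta_j)\\
&\ge\sum_j\big(\alpha_ju_j^2+\kappa_j\eta_j^2\big)-\frac1{2K}\sum_j(\beta_ju_j-\kappa_j\eta_j)^2\\
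&\ge\sum_j\big(\alpha_ju_j^2+\tfrac12\kappa_j\eta_j^2\big)-\frac{\log^2K}K\|u\|^2 .
\end{aligned}$$
Also $\|D\Psi u\|^2\le2\sum_j(\alpha_ju_j^2+\kappa_j\eta_j^2)$. Part 1 follows.

For part 2, suppose $1/s_j\le t$. Then $tK\ge2$ and $|y_j|/\theta_j\ge1/t\ge8$. Integrating over $[1,2]$ only gives $q(y_j,\theta_j)\ge(|y_j|-2\theta_j)\log2\ge\theta_j/(2t)$. Therefore
$$\log\frac{\theta_{j-1}}{\theta_j}\ge\log\Big(1+\frac1{2tK}\Big)\ge\frac1{4tK}.$$
All the other terms $\log(\theta_{j-1}/\theta_j)$ are nonnegative. Since $\theta_0\le N^{-4}+\|y\|_1(\log K)/K\le2N$, their total is at most $\log(2N^5)\le4m$. This proves part 2.

In part 3, we have $\theta_j=N^{-4}$, and $|p(y,\theta)|\le\theta\log K$ for all $y$. ∎

### 5.3. The hard iteration

For each $\ell=2,4,\dots,N$, list the dyadic intervals of length $\ell$ from left to right. Apply $\Psi$, with $K=K_\ell=16\ell m^3$, to the corresponding Haar coefficients of $x$. Denote the resulting quantities by $\Psi_I(x)$ and $s_I(x)$. Define
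$$\Phi(x)=\sum_I\Psi_I(x)\psi_I,\qquad F_0(x)=A(x-\mathbf 1)+\Phi(x),\qquad g_0=I-F_0/16 .$$
Note that $g_0(\mathbf 1)=\mathbf 1$.

Let $\tau=N^{-3}$. Choose a $C^1$, $1$-Lipschitz function $\chi:\mathbb R\to[0,1]$ which vanishes on $(-\infty,\tau]$ and satisfies $\chi(1)\ge1-2\tau$. Applying $\chi$ to each coordinate, set
$$g_1=\chi\circ g_0\circ\chi .$$

**Proposition 5.3.** There is an absolute constant $c>0$ such that the following hold.

1. For all $j$ and $x$, $\ \sigma_j(Dg_1(x))\le\exp\big(-c\min\{1,j^2/(Nm^4)\}\big)$.
2. The fixed point $z^*$ of $g_1$ lies in $[0,1]^N$, and $\|z^*-\mathbf 1\|\le\sqrt N/10$.
3. If $|x_i|\le\tau$ for all $i>k$, then $g_1(x)=g_1(P_kx)\in V_{k+1}$.

**Proof.** For $m\ge12$ we have $\log K_\ell\le1.6\,m$, hence $(1+\log^2K_\ell)/K_\ell\le1/(4m\ell)$. Write $J=DF_0(x)$. Lemmas 5.1 and 5.2 give
$$\langle Jv,v\rangle\ge\frac14E(v)+\frac12\sum_I\frac{v_I^2}{s_I}+\frac14\|D\Phi\,v\|^2,$$
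$$\|Jv\|^2\le4E(v)+2\|D\Phi\,v\|^2\le16\langle Jv,v\rangle .$$
Consequently,
$$\|Dg_0(x)v\|^2\le\|v\|^2-\frac{\langle Jv,v\rangle}{16}\le\|v\|^2-\frac{\|v\|^2}{192\,Nm^2}-\frac1{32}\sum_I\frac{v_I^2}{s_I}. \tag{9}$$
In particular, $g_0$ and $g_1$ are contractions with factor $1-1/(384Nm^2)$. This gives part 1 for $j\le2$.

Now let $3\le j\le N$ and $x\in[0,1]^N$. At each scale, the Haar coefficients of $x$ have $\ell_1$ norm at most $N$. By Lemma 5.2, for $t\le1/8$ the number of intervals with $1/s_I\le t$ is at most
$$\sum_{\ell}\min\{256\,m^4t\ell,\ N/\ell\}\le64\,m^2\sqrt{tN},$$
where we summed two geometric series. For $t=\min\{1/8,\ j^2/(2^{14}m^4N)\}$, this is at most $j/2$.

The vectors orthogonal to $\mathbf 1$ and to these $\psi_I$ form a subspace of codimension at most $\lfloor j/2\rfloor+1<j$. On this subspace, (9) gives $\|Dg_0(x)v\|^2\le(1-t/32)\|v\|^2$. So $\sigma_j(Dg_0(x))^2\le1-t/32$ on the cube. Since $\chi$ maps into the cube and $\|D\chi\|\le1$, part 1 follows.

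For part 2, note that $g_1$ takes its values in the cube and that $\|g_1(\mathbf 1)-\mathbf 1\|\le4\tau\sqrt N$. Therefore $\|z^*-\mathbf 1\|\le1536\,Nm^2\tau\sqrt N\le\sqrt N/10$.

For part 3, we have $z=\chi(x)=\chi(P_kx)\in V_k$. Fix $i>k+1$. Then $z_i=0$ and $(A(z-\mathbf 1))_i=0$. If $I$ contains $i$, all later intervals of the same length carry zero coefficients of $z$, so $|\Psi_I(z)|\le2mN^{-4}$ by Lemma 5.2. Summing over scales gives $|g_0(z)_i|\le mN^{-4}\le\tau$. Hence $g_1(x)_i=0$. ∎

We finally hide this map by a random rotation, a standard device (Woodworth and Srebro, 2017; Carmon et al., 2020).

**Proof of Theorem 2.4.** Let $m$ be the largest integer such that $N=2^m$ satisfies $8Nm^4\le N^*$. For $N_0$ large enough, we have $m\ge12$ and $N=\Omega(N^*/\log^4N^*)$. By scaling, we may assume $R=\sqrt N$.

Let $p=\lceil3/c\rceil$, and write $\zeta_j=\min\{1,j^2/(Nm^4)\}$. For $i\le j$ we have $\zeta_i\ge(i/j)^2\zeta_j$, so $\sum_{i\le j}\zeta_i\ge j\zeta_j/3$. By (3) and Proposition 5.3,
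$$\sigma_j(Dg_1^p(x))\le e^{-\zeta_j}\le1-\zeta_j/2\le1-\gamma_j . \tag{10}$$
The last step uses $\gamma_j\le1/2$ and $\gamma_j\le j^2/N^*$.

Let $\Gamma$ be a $C^1$ nonexpansive radial map of $\mathbb R^d$, equal to the identity on the ball of radius $R$, with values in the ball of radius $2R$. For a $d\times N$ matrix $O$ with orthonormal columns $o_1,\dots,o_N$, define
$$g(x)=O\,g_1^p(O^T\Gamma(x)).$$
This is a $C^1$ map whose Jacobian satisfies (10). It is a contraction with factor $1-1/(2Nm^4)$, and its fixed point $Oz^*$ has norm at most $R$.

Draw $O$ uniformly at random. Consider a method making $n\le N/(2p)$ queries $x_0,\dots,x_{n-1}$, with output $x_n$. We first run it against a modified oracle, which answers query $x_t$ with
$$O\,g_1^p(P_{pt}O^T\Gamma(x_t)).$$
By part 3 of Proposition 5.3, this answer depends on $O$ only through its first $p(t+1)$ columns. So $x_t$ depends only on the first $pt$ columns and on the method's own randomness.

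Conditionally on these, each $o_i$ with $i>pt$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality,
$$\mathbb P\big(|\langle o_i,\Gamma(x_t)\rangle|>\tau\big)\le\frac{4N^7}{d-N}.$$
There are at most $N^2$ pairs $(t,i)$, and $d\ge13N^9$. So with probability at least $2/3$, we have $|\langle o_i,\Gamma(x_t)\rangle|\le\tau$ for all $t\le n$ and $i>pt$.

On this event, every modified answer equals $g(x_t)$, so the run coincides with the run on $g$. Moreover,
$$\|x_n-Oz^*\|\ge\|O^T\Gamma(x_n)-z^*\|\ge(1-\tau)\sqrt{N/2}-\sqrt N/10\ge R/2 .$$
The contraction property then gives
$$\|g(x_n)-x_n\|\ge\frac R{4Nm^4}\ge\frac{2R}{N^*}>\varepsilon .$$
Averaging over $O$ shows that some fixed $O$ makes the method fail with probability at least $2/3$. ∎

## 6. Accelerating Gradient and Primal-Dual Algorithms

We close with three consequences of Theorem 2.3.

### 6.1. Contractions

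Suppose $g$ is a contraction with factor $1-1/\kappa$ and satisfies $\mathcal S(r,\gamma)$. Then $\|x-x^*\|\le\kappa\|g(x)-x\|$, so taking $\varepsilon=R/(2\kappa)$ halves the distance bound. By restarting, we obtain global linear convergence, with
$$O\big(r^2\gamma^{-1}\log^{10}(2\kappa)\big)$$
evaluations per halving. The plain iteration can need order $\kappa$ evaluations per halving, already for $r=2$ and $\gamma=1$.

### 6.2. Gradient descent

Let $f$ be convex and $C^2$, with an $L_f$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. Suppose that, at every point, $\nabla^2f$ has fewer than $r$ eigenvalues below $\gamma L_f$. The gradient step $g=I-\nabla f/L_f$ is nonexpansive and satisfies $\mathcal S(r,\gamma)$. Hence $O(r^2\gamma^{-1}\log^{10}(2R/\varepsilon))$ gradients give $\|\nabla f(x)\|\le L_f\varepsilon$, without strong convexity.

The maps of Section 5 are not gradient steps, and we do not claim that this bound is tight for minimization.

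### 6.3. The Chambolle–Pock algorithm

Consider the saddle-point problem
$$\min_x\max_y\ \langle Bx,y\rangle+f(x)-h(y),$$
with $f$ and $h$ convex and $C^2$, $B\ne0$, and assume that a saddle point exists. Take both step sizes equal to $t=1/(2\|B\|)$. One step $z^+=g(z)$ of the method of Chambolle and Pock (2011), with $z=(x,y)$, can be written (He and Yuan, 2012)
$$M(z-z^+)=\begin{bmatrix}\nabla f(x^+)+B^Ty^+\\ \nabla h(y^+)-Bx^+\end{bmatrix},\qquad M=\begin{bmatrix}I/t&-B^T\\-B&I/t\end{bmatrix}.$$
We have $\|B\|I\preceq M\preceq3\|B\|I$, and $g$ is nonexpansive in the $M$-norm.

Suppose that, at every point, $\mathcal H=\mathrm{diag}(\nabla^2f,\nabla^2h)$ has fewer than $r$ eigenvalues below some $\alpha>0$. Differentiating the step, with $v^+=Dg(z)v$, gives
$$\langle v-v^+,v^+\rangle_M=\langle\mathcal H(z^+)v^+,v^+\rangle .$$
The vectors $v$ for which $v^+$ is orthogonal to the corresponding eigenvectors form a subspace of codimension less than $r$. On this subspace,
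$$\|v\|_M\ge\Big(1+\frac\alpha{3\|B\|}\Big)\|v^+\|_M .$$
So $g$ satisfies $\mathcal S(r,\alpha/(\alpha+3\|B\|))$ for the inner product defined by $M$. With $R$ and $\varepsilon$ measured in the $M$-norm, Theorem 2.3 reaches residual $\varepsilon$ using
$$O\big(r^2(1+\|B\|/\alpha)\log^{10}(2R/\varepsilon)\big)$$
primal-dual steps. This holds even if the numerical range of the Jacobian contains the point $1$.
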